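# Biorders, Order Dimension and the Limits of Postulates for Belief Revision

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief revision based on a biorder, an ordering that gives each possible world a lower and an upper rank, has been characterised by Booth and Varzinczak with seven postulates. We ask how far this result extends to agents that consult $k$ biorders and keep the worlds that are optimal in all of them. We work with finite propositional languages and with postulates whose instances mention boundedly many revisions, the bound being independent of the language. For $k\ge3$, we show that such postulates, if valid for all agents with $k$ biorders, are also satisfied by agents that need arbitrarily many. For $k=2$, they cannot give an exact characterisation: over $n\ge 3$ atoms, that takes instances with at least $2^{n-1}-1$ revisions. Nevertheless, we give seven postulates that hold for all agents with two biorders and guarantee a representation with four. This rests on a theorem about partial orders: if all subposets of a finite poset with at most 25 elements have dimension at most two, then the poset has dimension at most four. The same division holds for non-prioritised revision. Whether four can be lowered to three is left open.

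## 1 Introduction and Motivation

A representation theorem for belief revision, in the tradition of Alchourrón, Gärdenfors and Makinson (1985), draws a global conclusion from local premises. Each postulate compares only a few revisions, yet together they ensure that a single ordering of all possible worlds explains everything the agent does. Booth and Varzinczak (2026) obtain such a theorem for *biorders*, which need be neither transitive nor reflexive. Their agents can find a sentence destabilising and still accept it once it comes with an explanation.

A biorder still places all worlds on one scale. Suppose one adviser knows only that a museum is normally open on weekdays, and another only that it is normally shut at weekends. An agent who discards whatever either adviser discards cannot be described by one biorder, although two suffice. Every binary relation on a finite set is an intersection of biorders (Doignon, Ducamp and Falmagne 1984). Counting biorders therefore gives a hierarchy that starts with Booth and Varzinczak's operators and exhausts revision by arbitrary relations.

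In the present paper, we ask how far up this hierarchy their theorem can be taken. We allow a representation theorem to be approximate: its postulates must hold for every agent with $k$ biorders, but need only guarantee a representation with $d$ of them. The postulates must each compare boundedly many revisions, as the usual ones do.

The answer has three parts. For one biorder, Booth and Varzinczak's theorem is exact. For two, no exact theorem exists, but there is one with $d=4$. For three or more, there is none for any $d$. This settles every pair $k\le d$ except $(2,3)$.

The negative results come from operators whose complexity cannot be seen in any small sample of revisions. Most of the work goes into showing that, for two biorders, such examples can hide only a bounded amount of complexity.

Section 2 fixes notation, and Section 3 introduces the hierarchy and states the main theorem. Section 4 gives the lower bounds and Section 5 the postulates for two biorders. Section 6 carries the results over to non-prioritised revision, and Section 7 discusses related work. All proofs are in the Appendix.

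## 2 Formal Preliminaries and Conventions

### 2.1 Propositional Notation

All languages are propositional and have finitely many atoms. We write $\mathcal U$ for the set of valuations, $[\![\alpha]\!]$ for the models of $\alpha$, and $Cn$ for classical consequence. A valuation used as a sentence stands for a sentence having it as its only model. For a relation $\preceq$ on $\mathcal U$ and $S\subseteq\mathcal U$, let
$$\mathrm{opt}(S,\preceq)=\{x\in S\mid x\preceq y\text{ for all }y\in S\}.$$
We say $\preceq$ is *anchored on* $S$ if $\mathrm{opt}(\mathcal U,\preceq)=S$.

### 2.2 Belief Revision

Throughout, $\mathcal{KB}$ is a consistent and deductively closed set of sentences. An *operator* $\bullet$ assigns a set of sentences $\mathcal{KB}\bullet\alpha$ to every pair $(\mathcal{KB},\alpha)$. We use the following postulates, numbered as by Booth and Varzinczak.

- **P0** $\mathcal{KB}\bullet\top=\mathcal{KB}$ (Tautology)
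- **P1** $\mathcal{KB}\bullet\alpha=Cn(\mathcal{KB}\bullet\alpha)$ (Closure)
- **P2** $\alpha\in\mathcal{KB}\bullet\alpha$ (Success)
- **P3** $\mathcal{KB}\bullet\alpha\subseteq Cn(\mathcal{KB}\cup\{\alpha\})$ (Inclusion)
- **P4** If $\neg\alpha\notin\mathcal{KB}$, then $Cn(\mathcal{KB}\cup\{\alpha\})\subseteq\mathcal{KB}\bullet\alpha$ (Vacuity)
- **P5** If $\alpha\equiv\beta$, then $\mathcal{KB}\bullet\alpha=\mathcal{KB}\bullet\beta$ (Extensionality)
- **P6** If $\alpha$ is consistent, so is $\mathcal{KB}\bullet\alpha$ (Consistency)
- **P7** $\mathcal{KB}\bullet\alpha\cap\mathcal{KB}\bullet\beta\subseteq\mathcal{KB}\bullet(\alpha\vee\beta)$ (Disjunctive Overlap)
- **P9** $\mathcal{KB}\bullet(\alpha\vee\beta)\subseteq\mathcal{KB}\bullet\alpha\cup\mathcal{KB}\bullet\beta$ (Disjunctive Rationality)

### 2.3 Biorders

A relation $\preceq$ on a finite set is a *biorder* if there are integer-valued functions $L$ and $U$, the lower and upper ranks, such that $x\preceq y$ iff $L(x)\le U(y)$. It is an *interval order* if, moreover, $L(x)\le U(x)$ for all $x$.

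An operator is *biorder-based* (BOB) if each $\mathcal{KB}$ has a biorder $\preceq$ anchored on $[\![\mathcal{KB}]\!]$ such that, for all $\alpha$, the set $\mathcal{KB}\bullet\alpha$ is deductively closed and
$$[\![\mathcal{KB}\bullet\alpha]\!]=\mathrm{opt}([\![\alpha]\!],\preceq).\tag{1}$$

**Theorem 1** (Booth and Varzinczak 2026, Theorem 3). *An operator is BOB iff it satisfies P0–P3, P5, P7 and P9.*

Given any relation $\preceq$, two pairs $(x,y)$ and $(x',y')$ are in *conflict* if
$$x\not\preceq y,\qquad x'\not\preceq y',\qquad x\preceq y',\qquad x'\preceq y.$$
The *conflict graph* has the pairs outside $\preceq$ as vertices and the conflicts as edges. A biorder has no conflicts.

**Proposition 1** (Cogis 1982; Doignon et al. 1984). *A relation on a finite set is the intersection of two biorders iff its conflict graph is bipartite.*

## 3 Revision Based on Several Biorders

### 3.1 $k$-BOB Revision

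**Definition 1 ($k$-BOB Revision).** An operator is **$k$-BOB** if each $\mathcal{KB}$ has $k$ biorders whose intersection $\preceq$ is anchored on $[\![\mathcal{KB}]\!]$ and determines the deductively closed set $\mathcal{KB}\bullet\alpha$ as in (1).

Thus a world survives revision when it is optimal in each of the $k$ biorders. The 1-BOB operators are the BOB ones.

**Example 1.** Let $p$ be "it is a weekday", let $q$ be "the museum is open", and let $\mathcal{KB}=Cn(\{p\leftrightarrow q\})$. Let $\preceq_1$ contain every pair except $(p\bar q,pq)$, and $\preceq_2$ every pair except $(\bar pq,\bar p\bar q)$. Both are interval orders, and their intersection is anchored on $[\![\mathcal{KB}]\!]$. We get $\mathcal{KB}\bullet q=Cn(\{q\})$ and $\mathcal{KB}\bullet\neg q=Cn(\{\neg q\})$. Neither contains $p\leftrightarrow q$, whereas $\mathcal{KB}\bullet(q\vee\neg q)$ does. So P9 fails, and one biorder is not enough.

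### 3.2 Bounded Characterisations

To prove that postulates do not exist, we must say what counts as one. We admit any condition on operators whose violations can be certified by a few revisions.

**Definition 2 (Width).** A condition on operators has **width** $r$ if, whenever $\bullet$ violates it, there are at most $r$ pairs $(\mathcal{KB}_i,\alpha_i)$ such that every operator over the same language that agrees with $\bullet$ on these pairs violates it too. A set of conditions is **bounded** if there is one $r$ such that all its members have width $r$ over all languages.

The postulates of Section 2.2 have width 3. More generally, a postulate has width $r$ if it is universally quantified over belief sets and sentences and its body refers to at most $r$ revisions, whatever it says about them. Every finite list of such postulates is bounded. Conditions that assert the existence of a suitable input sentence need not have bounded width, and our lower bounds do not cover them.

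**Definition 3 ($(k,d)$-Characterisation).** For $k\le d$, a **$(k,d)$-characterisation** is a bounded set of conditions that, over every finite language, is satisfied by all $k$-BOB operators and only by $d$-BOB operators.

Theorem 1 is a $(1,1)$-characterisation. Our main result describes how far it extends.

**Theorem 2.** *(i) There is no $(2,2)$-characterisation. (ii) There is a $(2,4)$-characterisation, consisting of seven postulates. (iii) For $k\ge3$, there is no $(k,d)$-characterisation for any $d$.*

## 4 Lower Bounds

Let $H$ be a bipartite graph whose parts $X$ and $Y$ are disjoint sets of valuations. Let $w_0$ be a further valuation and $\mathcal{KB}_0=Cn(\{w_0\})$. Let $a\preceq_H b$ hold except in two cases:

- $b=w_0$ and $a\neq w_0$;
- $a\in X$ and $b\in Y$ are not adjacent in $H$.

The operator $\bullet_H$ revises $\mathcal{KB}_0$ by means of $\preceq_H$. It revises every other belief set by means of a fixed total preorder anchored on that set's models.

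Any $r$ revisions depend on only a small part of $H$. If $H$ has no short cycles, that part is a forest, and three biorders reproduce it. The whole of $H$ may need many more.

**Theorem 3.**

*(i) For all $r$ and $d$, some finite language has an operator that is not $d$-BOB but agrees on any $r$ pairs with some 3-BOB operator.*

*(ii) Every language with $n\ge3$ atoms has an operator that is not 2-BOB but agrees on any $2^{n-1}-2$ pairs with some 2-BOB operator.*

*All these operators can be chosen to satisfy P0–P7, with the 3-BOB and 2-BOB ones built from interval orders that are each anchored on the models of the belief set.*

The operator in (i) satisfies every condition of width $r$ that holds for all 3-BOB operators, since a violation would pass to one of them. This gives Theorem 2(iii). In the same way, (ii) shows that an exact characterisation of 2-BOB revision over $n$ atoms needs width at least $2^{n-1}-1$, which gives Theorem 2(i). By the last sentence of Theorem 3, imposing Consistency or Vacuity does not remove either obstacle.

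## 5 Postulates for Two Biorders

### 5.1 An Infinite Family

By Example 1, P9 has to be weakened. We replace it by the counterpart of Sen's (1971) condition $\gamma$, also used by Katsuno and Mendelzon (1991):

- **WDR** $\mathcal{KB}\bullet(\alpha\vee\beta)\subseteq Cn(\mathcal{KB}\bullet\alpha\cup\mathcal{KB}\bullet\beta)$ (Weak Disjunctive Rationality)

We call P0, P1, P2, P5, P7 and WDR the *relational postulates*.

Given $\mathcal{KB}$, say that $\beta$ *withstands* $\alpha$ if $\mathcal{KB}\bullet(\alpha\vee\beta)\subseteq Cn(\{\beta\})$. That is, on learning $\alpha\vee\beta$, the agent rules out no way for $\beta$ to be true. Consider the following postulate, with indices taken modulo $m$:

- **C$_m$** If, for every $i$, $\beta_i$ withstands $\alpha_{i+1}$ and $\beta_{i+1}$ withstands $\alpha_i$, then $\beta_i$ withstands $\alpha_i$ for some $i$ ($m$-Cycle)

It has width $3m$. Proposition 1 translates into an exact, but unbounded, representation result.

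**Theorem 4.** *An operator is 2-BOB iff it satisfies the relational postulates and $\mathrm C_m$ for every odd $m\ge3$.*

### 5.2 A Finite Approximation

By Theorem 3, no finite part of this list is enough. One member of it nevertheless bounds the number of biorders, however large the language is.

**Theorem 5.** *Every operator that satisfies the relational postulates and $\mathrm C_{599}$ is 4-BOB.*

Theorems 4 and 5 give Theorem 2(ii). We have not tried to optimise the number 599.

Theorem 5 comes from a statement about partially ordered sets (posets). The *dimension* of a poset is the least number of linear orders whose intersection is its order.

**Theorem 6.** *Let $P$ be a finite poset in which every subposet with at most 25 elements has dimension at most 2. Then $P$ has dimension at most 4.*

The proof repeatedly divides $P$ into classes, separating two elements when something outside their class tells them apart. The hypothesis lets us draw any few elements in the plane. Except at the first two stages, an element that divides a class then does so along a horizontal or a vertical line. We deduce that two linear orders handle all the pairs separated at any one stage. Stages at least two apart do not interfere, so two orders serve all the even stages and two more serve all the odd ones.

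## 6 Non-prioritised Revision

Booth and Varzinczak also characterise agents that ignore destabilising inputs. Their definition extends directly.

**Definition 4 ($k$-BOB NPR).** An operator $\circ$ is a **$k$-BOB non-prioritised revision (NPR)** operator if, for some $k$-BOB operator $\bullet$, the set $\mathcal{KB}\circ\alpha$ is $\mathcal{KB}\bullet\alpha$ when that is consistent, and $\mathcal{KB}$ otherwise.

Trading Success for consistency leaves the picture unchanged.

**Theorem 7.** *Let $k\le d$. There is a bounded set of conditions satisfied by all $k$-BOB NPR operators and only by $d$-BOB NPR operators iff there is a $(k,d)$-characterisation.*

## 7 Related Work

Rott (2014) brought interval orders into belief change, and Booth and Varzinczak (2026) did the same for biorders. Intersections of biorders are classical in measurement theory, where the least number needed is called the Ferrers or biorder dimension (Cogis 1982; Doignon et al. 1984). Theorem 4 is their criterion for two biorders, restated in terms of revision.

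Ben-Naim (2006) proved that distance-based revision lacks finite characterisations. The strategy of Section 4, building an operator that passes every test involving few revisions, comes from that line of work. Turán and Yaggie (2014; 2015) study characterisability for classes of partial orders, and their postulates all have bounded width. These works concern exact characterisation. Theorem 2 separates classes that can be characterised approximately from those that cannot.

The graphs in Section 4 are also known. Long cycles give the crowns used by Baker, Fishburn and Roberts (1972) to show that dimension two has no finite list of obstructions. Felsner and Trotter (2000) turn graphs of large girth and chromatic number into posets of large dimension, and we use their construction. The additional point here is that an input sentence may have arbitrarily many models, so it is not enough to inspect small substructures.

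We know of no earlier constant bound of the kind in Theorem 6. Excluding the six-element standard example alone allows dimension polynomial in the number of elements (Hodor, Micek and Trotter 2026; Witkowski 2027). The closest positive result we know is by Bożyk et al. (2020), who describe the graphs that exclude the small obstructions to being a bipartite permutation graph. In terms of posets, that concerns height two, whereas Theorem 6 has no restriction on height. Our proof borrows partition refinement from modular decomposition (McConnell and Spinrad 1999). The geometric argument in Lemma 5 is akin to the pin sequences of Brignall, Huczynska and Vatter (2008).

## 8 Concluding Remarks

For bounded sets of postulates over finite languages, we have shown that (*i*) the representation theorem for one biorder has no exact analogue for two or more, (*ii*) it has an approximate analogue for two, with four biorders in the conclusion, (*iii*) it has no approximate analogue for three or more, and (*iv*) the same holds for non-prioritised revision.

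We have not determined whether a $(2,3)$-characterisation exists. One would follow if Theorem 6 held with 3 in place of 4 and some larger constant in place of 25. It would also be useful to know the least odd $m$ for which $\mathrm C_m$, together with the relational postulates, bounds the number of biorders.

## Appendix: Proofs

Theorem 2 was derived from Theorems 3–5 in the main text. We prove Theorem 6 before Theorem 5, which depends on it.

### A.1 Proof of Theorem 3

If $w_0\in S$, then $\mathrm{opt}(S,\preceq_H)=\{w_0\}$. Otherwise, $\mathrm{opt}(S,\preceq_H)$ is obtained from $S$ by deleting the members of $X$ that are not adjacent to all of $S\cap Y$. It follows that every $\bullet_H$ satisfies P0–P7.

Given a graph $G$, let $H(G)$ have vertices $x_u\in X$ and $y_u\in Y$ for each vertex $u$ of $G$. Join $x_u$ to $y_v$ iff $uv$ is an edge of $G$.

**Claim 1.** *If $\bullet_{H(G)}$ is $d$-BOB, then $G$ is $d$-colourable.*

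Let $\preceq$ be an intersection of $d$ biorders representing the revisions of $\mathcal{KB}_0$. Singleton inputs show that $\preceq$ is reflexive, and two-element inputs then show that it equals $\preceq_{H(G)}$. Colour $u$ by one of the biorders that omits $(x_u,y_u)$. Adjacent vertices of the same colour would give a conflict in that biorder.

**Claim 2.** *Let $H$ have no 4-cycle. On any $r$ pairs, $\bullet_H$ agrees with $\bullet_{H'}$, where $H'$ has the same vertices and keeps exactly the edges that meet some set of at most $r$ vertices.*

Only pairs $(\mathcal{KB}_0,\alpha)$ matter. Let $Y_\alpha=[\![\alpha]\!]\cap Y$. If $Y_\alpha$ has one element, mark it. If it has more, then it has at most one common neighbour, which we mark if it exists. Keep the edges that meet a marked vertex. Each $Y_\alpha$ has the same common neighbours in $H'$ as in $H$, so the revisions agree.

**Claim 3.** *If $H'$ is a forest, then $\preceq_{H'}$ is an intersection of three interval orders anchored on $\{w_0\}$. If $H'$ is a disjoint union of paths, two suffice.*

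We first find integer functions $l_i$ on $X$ and $h_i$ on $Y$ such that $x$ and $y$ are adjacent iff $l_i(x)\le h_i(y)$ for all $i$.

For a forest, order $X\cup Y$ by putting $x<y$ for adjacent $x\in X$ and $y\in Y$. A poset whose cover graph is a forest has dimension at most 3 (Trotter and Moore 1977), and we take the positions in the three linear orders. For paths, number the vertices by an injection $\nu$ so that two vertices are adjacent iff their numbers differ by 1. Take $(l_1,h_1)=(\nu,\nu+1)$ and $(l_2,h_2)=(-\nu,-\nu+1)$.

After adding a constant, all values lie in some $\{1,\dots,N\}$. The $i$-th interval order gives the ranks $(L,U)$ as follows: $(0,0)$ to $w_0$, $(l_i(x),N)$ to $x\in X$, $(1,h_i(y))$ to $y\in Y$, and $(1,N)$ to all other valuations. These orders have the required properties.

*Part (i).* Assume $r\ge2$. By Erdős (1959), there is a graph $G$ with chromatic number greater than $d$ and no cycle of length at most $2r$. A cycle in $H(G)$ projects to a closed walk in $G$ that never immediately retraces an edge. So $H(G)$ has no cycle of length at most $2r$ either. In any cycle of the graph $H'$ from Claim 2, at least half the vertices are marked, so its length would be at most $2r$. Hence $H'$ is a forest, and the three claims give the result.

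*Part (ii).* Let $G$ be the cycle of odd length $s=2^{n-1}-1$. Then $H(G)$ is a cycle of length $2s\ge6$, and the language has the $2s+1$ valuations needed. Any $s-1$ vertices miss one of its edges, so $H'$ is a disjoint union of paths. Apply the three claims again. ∎

### A.2 Proof of Theorem 4

**Lemma 1.** *An operator satisfies the relational postulates iff its outputs are deductively closed and, for each $\mathcal{KB}$, are given by (1) for some relation anchored on $[\![\mathcal{KB}]\!]$.*

*Proof.* Given P1 and P5, write $c([\![\alpha]\!])=[\![\mathcal{KB}\bullet\alpha]\!]$. Then P2, P7 and WDR say, respectively,
$$c(S)\subseteq S,\qquad c(S\cup S')\subseteq c(S)\cup c(S'),\qquad c(S)\cap c(S')\subseteq c(S\cup S').$$
All three hold when $c(S)=\mathrm{opt}(S,\preceq)$.

Conversely, put $x\preceq y$ iff $x\in c(\{x,y\})$. If $x\in c(S)$ and $y\in S$, splitting $S$ into $\{x,y\}$ and the remainder gives $x\preceq y$. If $x\in S$ and $x\preceq y$ for all $y\in S$, repeated use of WDR gives $x\in c(S)$. Anchoring is P0. ∎

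*(Soundness)* Let $\preceq$ be the intersection of two biorders, and suppose $\mathrm C_m$ fails with $m$ odd. By (1), $\beta$ withstands $\alpha$ iff $x\preceq y$ for all $x\in[\![\beta]\!]$ and $y\in[\![\alpha\vee\beta]\!]$. Since $\beta_i$ withstands $\alpha_{i+1}$ but not $\alpha_i$, there are $x_i\in[\![\beta_i]\!]$ and $y_i\in[\![\alpha_i]\!]$ with $x_i\not\preceq y_i$. The premises give $x_i\preceq y_{i+1}$ and $x_{i+1}\preceq y_i$. This is a closed walk of odd length in the conflict graph, contrary to Proposition 1.

*(Completeness)* Take the relation constructed in Lemma 1. For valuations, $x$ withstands $y$ iff $x\preceq y$. Hence $\mathrm C_m$ excludes closed walks of length $m$ in the conflict graph. So that graph is bipartite, and Proposition 1 applies. ∎

### A.3 Proof of Theorem 6

#### Conventions and standard facts

Conflicts now refer to the order $\le$ of $P$. A subset is *connected* if it is connected under comparability, and *components* are understood in the same sense.

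An element $z\ne x,y$ *distinguishes* $x$ from $y$ if it does not stand in the same relation (above, below or incomparable) to both. It *splits* a set $S\not\ni z$ if it distinguishes two members of $S$. A set that nothing splits is a *module*.

An *alternating cycle* is a cyclic sequence of pairs $(x_i,y_i)$ with $x_i\not\le y_i$ and $x_i\le y_{i+1}$. It cannot have length 1, and those of length 2 are the conflicts. A set of pairs is *acyclic* if it contains no alternating cycle. An incomparable pair $(x,y)$ is *critical* if $z<x$ implies $z<y$, and $z>y$ implies $z>x$.

We use three standard facts (see Trotter 1992).

- **F1** If the critical pairs are covered by $d\ge1$ acyclic sets, then the dimension is at most $d$.
- **F2** If $S$ is a non-empty module, the dimension of $P$ is the larger of the dimensions of $S$ and of $P$ with all but one element of $S$ deleted.
- **F3** A finite poset with no three pairwise incomparable elements is a union of two chains (Dilworth's theorem).

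By hypothesis, every set of at most 25 elements has a *drawing*. This is a pair of injective integer coordinates $\pi_1,\pi_2$ such that $x\le y$ iff $\pi_i(x)\le\pi_i(y)$ for both $i$. Drawings have two elementary properties, where $\{i,j\}=\{1,2\}$.

- **D1** Conflicting pairs $(x,y)$ and $(x',y')$ cannot satisfy both $\pi_i(x)<\pi_i(y)$ and $\pi_i(x')<\pi_i(y')$. Otherwise $\pi_j(y)<\pi_j(x)\le\pi_j(y')<\pi_j(x')\le\pi_j(y)$.
- **D2** If $u$ is incomparable to every member of a connected set $A$, then $u$ precedes all of $A$ in one coordinate and follows all of $A$ in the other. Indeed, the elements incomparable to $u$ occupy two quadrants, and there is no comparability between these.

For $X\subseteq Y\subseteq P$ and an integer function $f$ on $Y$, put
$$B(X,Y,f)=\{(x,y)\in X\times Y\mid x\not\le y,\ f(x)>f(y)\}.$$

**Lemma 2.** *If $B(X,Y,f)$ contains no conflict, it is acyclic.*

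*Proof.* Take a shortest alternating cycle, which has length at least 3. Since $\sum f(x_i)>\sum f(y_i)$, some $i$ has $f(x_i)>f(y_{i+2})$. If $x_i\le y_{i+2}$, deleting $(x_{i+1},y_{i+1})$ shortens the cycle. Otherwise $(x_i,y_{i+2})$ belongs to the set and conflicts with $(x_{i+1},y_{i+1})$. ∎

#### The sequence of partitions

Suppose $P$ is a smallest counterexample. By F2, it has no module $S$ with $1<|S|<|P|$. Fix a minimal element $v$, and let
$$J=\{x\mid x\ge v\},\qquad I=P\setminus J.$$
The set $I$ is non-empty, as otherwise $P\setminus\{v\}$ would be a module. Its members are incomparable to $v$, and none lies above a member of $J$.

Let $\Pi_{-1}=\{P\}$ and $\Pi_0=\{I,J\}$. For $t\ge0$, two elements share a class of $\Pi_{t+1}$ iff they lie in the same component of a class $T\in\Pi_t$ and nothing outside $T$ distinguishes them.

A class of $\Pi_t$ ($t\ge0$) with two or more elements is not a module, so it is properly divided at the next stage. Hence every pair of distinct elements has a *level*, the least $t$ for which they lie in different classes of $\Pi_t$.

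**Lemma 3.** *Suppose each step of a closed walk either goes weakly upwards in $P$ or stays in a class of $\Pi_t$. Then the walk lies in one class of $\Pi_t$.*

*Proof.* This is trivial for $t=-1$. For $t=0$, no step leads from $J$ to $I$. For $t\ge1$, by induction the walk lies in a class $W\in\Pi_{t-1}$, and hence in one component of $W$. Along each step, the set of elements outside $W$ above the current element can only shrink, and the set of those below can only grow. As the walk is closed, both sets are constant. ∎

#### The first two levels

For $x\in I$, let $J(x)=\{z\in J\mid z>x\}$ and $f(x)=|J(x)|$. Write $x\mathbin\#x'$ if $B(I,I,f)$ contains conflicting pairs $(x,y)$ and $(x',y')$.

**Lemma 4.** *(a) $I$ has a partition into $X_1,X_2$ such that, for each $a$, the sets $J(x)$ with $x\in X_a$ are nested. (b) $I$ has a partition into $X'_1,X'_2$ such that $\#$ holds within neither part.*

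*Proof.* In a drawing that contains $v$, let the *side* of $x\in I$ be the $i$ with $\pi_i(x)>\pi_i(v)$. Comparable members of $I$ have the same side, by D2. If $x$ has side $i$ and $z\in J$, then $x<z$ iff $\pi_i(x)<\pi_i(z)$. Therefore:

$(\dagger)$ If $x$ and $y$ have side $i$ and the drawing contains a member of $J(x)\setminus J(y)$, then $\pi_i(x)<\pi_i(y)$.

(a) Suppose three sets $J(x)$ are pairwise non-nested. Draw the three elements $x$, the element $v$, and six witnesses to the non-inclusions. Two of the three have the same side, contradicting $(\dagger)$. Now apply F3.

(b) Let $g(x)=\min\{f(y)\mid y\in I,\ y\ge x\}$. Say that distinct $x,x'\in I$ *overlap* if $g(x)<f(x')$ and $g(x')<f(x)$. If $x\mathbin\#x'$, then they overlap.

For overlapping $x,x'$, we choose at most four further elements such that, in any drawing containing these and $v,x,x'$, the sides of $x$ and $x'$ differ iff $x\mathbin\#x'$.

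- If $x\mathbin\#x'$, take the corresponding $y,y'$, a member of $J(x)\setminus J(y)$ and a member of $J(x')\setminus J(y')$. If $x$ and $x'$ had the same side, then $y$ and $y'$ would have it too, and $(\dagger)$ would contradict D1.
- Otherwise, take $y',y\in I$ with $y'\ge x$, $f(y')<f(x')$, $y\ge x'$ and $f(y)<f(x)$. As there is no conflict, $x\le y$ or $x'\le y'$. So $x$ and $x'$ have a common upper bound among the chosen elements, and have the same side.

Drawing at most 16 elements now shows that every triangle of the overlap graph has an even number of $\#$-edges.

In a longer cycle of that graph, take a vertex $x$ with least $f$. Its neighbours $a,b$ overlap, since $g(a)<f(x)\le f(b)$ and $g(b)<f(x)\le f(a)$. Cutting along this chord shows, by induction, that every cycle has an even number of $\#$-edges. So the graph of $\#$ has no odd cycle. ∎

#### The remaining levels

Let $t\ge0$, let $T\in\Pi_t$ with $T\ne I$, and let $C$ be a component of $T$. A *splitter* of $C$ is an element $z\notin T$ that splits $C$. Let $G(z)$ be the non-empty set of members of $C$ comparable to $z$.

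By Lemma 3, $z$ does not lie between two members of $T$. So $z$ is either above all of $G(z)$, and we call it an *upper* splitter, or below all of $G(z)$, and we call it a *lower* one. Its *cut* is
$$D(z)=\begin{cases}G(z)&\text{if $z$ is upper,}\\ C\setminus G(z)&\text{if $z$ is lower.}\end{cases}$$
In both cases $D(z)$ is downward closed in $C$.

**Lemma 5.** *Let $S\subseteq C$ and let $Z$ be a non-empty set of splitters of $C$. Suppose $S\cup Z$ is connected and $|S|+3|Z|\le25$. Then $S\cup Z$ has a drawing in which every $z\in Z$ has a* direction *$i$, meaning that $D(z)\cap S=\{s\in S\mid\pi_i(s)<c\}$ for some $c$.*

*Proof.* Say that a point is *outside* a set if, in some coordinate, it strictly precedes all of the set or strictly follows all of it. It suffices to make every $z\in Z$ outside $S$. Comparison with $z$ in one coordinate is then constant on $S$, so $D(z)\cap S$ is empty, is all of $S$, or is determined by the other coordinate.

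If $T=J$, draw $S\cup Z\cup\{v\}$. Each $z\in Z$ is incomparable to $v$. So in some coordinate it precedes $v$, and hence all of $S$.

Now let $t\ge1$, and let $W\in\Pi_{t-1}$ contain $T$. We use the following consequence of the definition of $\Pi_t$.

$(\ddagger)$ If $z$ splits $T$, then $z$ lies in the same component of $W$ as $T$, and some $w\notin W$ distinguishes $z$ from every member of $T$ without splitting $T$.

Indeed, nothing outside $W$ splits $T$, so $z\in W$. It is comparable to a member of $T$, so it lies in the same component. Since $z\notin T$, the element $w$ must exist.

Thus $A=S\cup Z$ is contained in $W$. For each $z\in Z$, choose $w$ as in $(\ddagger)$. This $w$ splits $W$. If $t\ge2$, apply $(\ddagger)$ to $w$ and $W$, obtaining an element $u$ that distinguishes $w$ from every member of $W$ without splitting $W$. If $t=1$, take $u=v$. In that case, either $W=J$ and $w$ is incomparable to $v$, or $W=I$ and $w>v$. (In the latter case $w\ne v$, because $v$ does not split $I$.)

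In every case, $u$ is weakly above all of $A$, weakly below all of $A$, or incomparable to all of $A$, and it does not stand in that relation to $w$.

Draw $A$ together with the elements $w$ and $u$ for every $z\in Z$. Fix $z$. The set $A$ lies in one closed quadrant with apex $u$, using D2 in the incomparable case, and $w$ is not in this quadrant. So $w$ is outside $A$ in some coordinate. The relation of $w$ to a member of $A$ is then decided by the other coordinate. As $w$ distinguishes $z$ from every member of $S$, it lies between $z$ and all of $S$ in that coordinate. Hence $z$ is outside $S$. ∎

A pair $(x,y)$ with $x\not\le y$ *crosses* a cut $D$ if $x\in D$ and $y\in C\setminus D$. Two cuts, possibly equal, *clash* if a pair crossing one conflicts with a pair crossing the other. They are *compatible* if they are nested and do not clash.

**Lemma 6.** *The cuts of $C$ can be divided into two families such that any two cuts in the same family, equal or not, are compatible.*

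*Proof.* We use induction on $t$.

*Step 1: no three splitters of the same kind have pairwise disjoint sets $G(z)$.*

Suppose $z_1,z_2,z_3$ do. Pick $s_j\in G(z_j)$, and write $\{s_j,z_j\}$ as $x_j<y_j$. For $j\ne k$ we have $x_j\not\le y_k$, so $(x_j,y_k)$ and $(x_k,y_j)$ are in conflict. Note that $T$ contains all the $x_j$ or all the $y_j$.

If $T=J$, the $z_j$ belong to $I$ and the sets $J(z_j)$ are pairwise non-nested, contrary to Lemma 4(a). So let $t\ge1$, with $W\in\Pi_{t-1}$ containing $T$, and choose $w_j$ for $z_j$ by $(\ddagger)$.

If $W=I$, then $w_j\in J$ distinguishes $x_j$ from $y_j$, so $f(x_j)>f(y_j)$. As $f$ is constant on $T$, we get $f(x_j)>f(y_k)$ for all $j,k$. So $x_1,x_2,x_3$ are pairwise related by $\#$, contrary to Lemma 4(b).

If $W\ne I$, each $w_j$ is a splitter of the component of $W$ containing $T$. Its cut contains $x_j$ but not $y_j$, and contains all of $T$ or none of it. Thus, for $j\ne k$, one of the pairs $(x_j,y_k)$ and $(x_k,y_j)$ crosses $D(w_j)$, and the other crosses $D(w_k)$. The three cuts clash pairwise, contrary to the induction hypothesis.

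*Step 2: no cut clashes with itself.*

The incompatibility of two cuts has at most four *witnesses* in $C$: two elements showing that they are not nested, or the elements of a conflict. If the set $S$ in Lemma 5 contains the witnesses, the two splitters cannot have the same direction. For if they did, their cuts would be nested on $S$, and D1 would exclude the conflict.

For splitters $z,z'$ of the same kind, each witness lies in $G(z)\cup G(z')$ or is comparable to a witness that does. In particular, if $D(z)$ clashed with itself, the witnesses and $z$ would form a connected set. Lemma 5 would give $z$ a direction, which is impossible by the preceding paragraph.

*Step 3: compatible inclusion is a partial order on the cuts.*

Only transitivity remains to be checked. Let $D\subseteq D'\subseteq D''$, and let $(x,y)$ crossing $D$ conflict with $(x'',y'')$ crossing $D''$. If $x''\in D'$, then $(x'',y'')$ crosses $D'$, so $D$ clashes with $D'$. Otherwise $y\notin D'$, because $y\ge x''$. Then $(x,y)$ crosses $D'$, so $D'$ clashes with $D''$.

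*Step 4: no three cuts are pairwise incompatible.*

Suppose the cuts of $z_1,z_2,z_3$ are. Reversing the order exchanges upper with lower splitters and cuts with their complements. It preserves compatibility and the conclusions of Lemma 5 and Step 1. So we may assume that $z_1$ and $z_2$ are upper.

We first find a connected set $A\subseteq C\cup\{z_1,z_2,z_3\}$ that contains $z_1$ and $z_2$, meets $G(z_1)$ and $G(z_2)$, and has at most four elements in $C$.

- If $z_3$ is upper, Step 1 lets us renumber so that some $x$ lies in $G(z_1)\cap G(z_2)$. Take $A=\{z_1,x,z_2\}$.
- If $z_3$ is lower, then for $j=1,2$ either $D(z_j)\not\subseteq D(z_3)$ or the two cuts clash. Either way there are $x_j\in G(z_j)$ and $y_j\in G(z_3)$ with $x_j\le y_j$. Take $A=\{z_1,x_1,y_1,z_3,y_2,x_2,z_2\}$.

Next, every member of $C$ is comparable or equal to a member of $A$. Suppose not. As $C$ is connected and meets $A$, there are comparable $s,s'\in C$ such that $s$ is incomparable to all of $A$ and $s'$ is not. Let $Z=A\setminus C$, and let $S$ consist of $A\cap C$, the elements $s,s'$, and the witnesses for $z_1,z_2$. Then $|S|\le10$, and $S\cup Z$ is connected by the remark on witnesses in Step 2.

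In the drawing from Lemma 5, $z_1$ and $z_2$ have different directions. By D2, $s$ precedes all of $A$ in some coordinate $i$. Whichever of $z_1,z_2$ has direction $i$ has a cut that meets $A$, so that cut contains $s$. Thus $s$ lies below $z_1$ or $z_2$, a contradiction.

Finally, let $Z=\{z_1,z_2,z_3\}$. Let $S$ consist of $A\cap C$, the witnesses for all three pairs of cuts and, if $z_3\notin A$, one member of $G(z_3)$. Then $|S|\le16$, and $S\cup Z$ is connected by what we have just shown. Lemma 5 gives three pairwise different directions, but there are only two.

The lemma follows from Steps 3 and 4 by F3. ∎

#### Two sets for each class

For $t\ge0$, $T\in\Pi_{t-1}$ and $a\in\{1,2\}$, we define a set $B_T^a\subseteq T\times T$.

For $T=P$, let $B_P^a=B(X_a,P,\mathbf 1_I)$, where $\mathbf 1_I$ is the indicator function of $I$.

Otherwise, number the components of $T$ as $C_1,C_2,\dots$. Put the pairs of $C_i\times C_j$ into $B_T^1$ if $i<j$, and into $B_T^2$ if $i>j$. In addition, for each component $C$, put into $B_T^a$ the set

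- $B(X'_a\cap C,C,f)$, if $T=I$;
- $B(C,C,f_a)$ otherwise, where $f_a(x)$ counts the cuts containing $x$ in the $a$-th family of Lemma 6.

These sets have three properties.

**(A)** *Every $(x,y)\in B_T^a$ has level $t$. If $y'$ is in the same class of $\Pi_t$ as $y$ and $x\not\le y'$, then $(x,y')\in B_T^a$.*

The functions used are constant on the classes of $\Pi_t$. For $t\ge1$, those classes also lie within components of $T$.

**(B)** *$B_T^a$ is acyclic.*

The sets $B(\cdot,\cdot,\cdot)$ above contain no conflict, by Lemmas 4 and 6, so Lemma 2 applies to them. For $t\ge1$, an alternating cycle cannot use a pair joining two components. All such pairs move the component index in the same direction, and the other steps preserve it.

**(C)** *Every critical pair of level $t$ in $T$ lies in $B_T^1\cup B_T^2$ or in $J\times I$.*

This is immediate for $t=0$, and for pairs joining two components. Otherwise, some $z\notin T$ distinguishes $x$ from $y$. As the pair is critical, $z$ is above $x$ but not $y$, or below $y$ but not $x$. If $T=I$, this gives $J(y)\subsetneq J(x)$, so $f(x)>f(y)$. If $T\ne I$, the pair crosses $D(z)$. The family containing $D(z)$ is nested, so $f_a(x)>f_a(y)$ for its index $a$.

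#### Combining the levels

Fix $a$ and a parity. Let $\mathcal B$ be the union of the sets $B_T^a$ over all $T\in\Pi_{t-1}$ and all $t\ge0$ of that parity. We show that $\mathcal B$ is acyclic.

Take a shortest alternating cycle in $\mathcal B$, and let $t$ be the least level of its pairs. By Lemma 3, applied to the walk $y_1,x_1,y_2,x_2,\dots$, the cycle lies in one class $T\in\Pi_{t-1}$. By (B), not all its pairs have level $t$. So some pair $(x,y)$ of level at least $t+2$ is immediately followed by a pair $(x',y')\in B_T^a$. In particular, $x\le y'$.

Let $Q\in\Pi_t$ contain $x$ and $y$. Nothing outside $Q$ distinguishes them, since they share a class of $\Pi_{t+1}$.

- If $y'\notin Q$, then $x<y'$ gives $y<y'$. So $(x,y)$ can be deleted from the cycle.
- If $y'\in Q$, then $x'\notin Q$. We have $x'\not\le x$, since $x\le y'$, and hence $x'\not\le y$. By (A), $(x',y)\in B_T^a$, and this pair can replace both $(x,y)$ and $(x',y')$.

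Either way we obtain a shorter alternating cycle, a contradiction.

We thus have four acyclic sets. Add $J\times I$ to one of the two sets of odd parity. It stays acyclic: no step of the walk $y_1,x_1,y_2,\dots$ leads from $J$ to $I$, whereas an added pair leads from $I$ to $J$. By (C), the four sets now cover all critical pairs. By F1, $P$ has dimension at most 4, so it is not a counterexample. ∎

### A.4 Proof of Theorem 5

Fix $\mathcal{KB}$ and take the relation $\preceq$ constructed in Lemma 1. As in A.2, its conflict graph has no closed walk of length 599. It then has no shorter closed walk of odd length, since such a walk could be lengthened by going back and forth along an edge.

Let $E(y)=\{x\mid x\preceq y\}$. Let $P$ consist of all intersections of sets $E(y)$, including the empty intersection $\mathcal U$, ordered by inclusion.

For $A,B\in P$ with $A\not\subseteq B$, choose $x\in A\setminus B$, and then $y$ with $B\subseteq E(y)$ and $x\notin E(y)$. The map $(A,B)\mapsto(x,y)$ sends conflicts of $P$ to conflicts of $\preceq$. Indeed, $A\subseteq B'\subseteq E(y')$ gives $x\preceq y'$, and symmetrically $x'\preceq y$. So the conflict graph of $P$ has no odd cycle of length at most 599.

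A subposet with at most 25 elements has a conflict graph with at most $25\cdot24=600$ vertices, which is therefore bipartite. By Proposition 1, its order is the intersection of two biorders. The pairs omitted by either biorder form an acyclic set, because an alternating cycle would give $U(y_i)<L(x_i)\le U(y_{i+1})$ for all $i$. By F1, the subposet has dimension at most 2.

By Theorem 6, the order of $P$ is the intersection of four linear orders, with position functions $\lambda_1,\dots,\lambda_4$. Let $F(x)$ be the least member of $P$ containing $x$. Then
$$x\preceq y\iff F(x)\subseteq E(y)\iff\lambda_i(F(x))\le\lambda_i(E(y))\text{ for }i=1,\dots,4.$$
So $\preceq$ is the intersection of four biorders. ∎

### A.5 Proof of Theorem 7

Consider the following two classes of operators, both defined by conditions of width 1.

- The operators $\bullet$ that satisfy Closure and Success, and for which $\mathcal{KB}\bullet\alpha$ is consistent whenever $\alpha\in\mathcal{KB}$.
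- The operators $\circ$ that satisfy Closure, have only consistent outputs, and satisfy $\alpha\in\mathcal{KB}\circ\alpha$ or $\mathcal{KB}\circ\alpha=\mathcal{KB}$.

The first class contains all $k$-BOB operators, since for $\alpha\in\mathcal{KB}$ the models of $\mathcal{KB}$ are optimal in $[\![\alpha]\!]$.

The rule in Definition 4 maps the first class into the second. In the other direction, let $\mathcal{KB}\bullet\alpha$ be $\mathcal{KB}\circ\alpha$ if this contains $\alpha$, and $Cn(\{\bot\})$ otherwise. Under either map, $\mathcal{KB}\bullet\alpha$ is consistent iff $\alpha\in\mathcal{KB}\circ\alpha$. So the two maps are mutually inverse, and they match the $k$-BOB operators with the $k$-BOB NPR operators for every $k$.

Each map computes the value at $(\mathcal{KB},\alpha)$ from the value at the same pair. A bounded set of conditions on one side therefore transfers to the other: require membership of the relevant class, and require the corresponding operator to satisfy the given conditions. The resulting set is again bounded. ∎
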